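# Unlimited Sampling of Bandpass Signals Without Signs: The Exact Set of Sampling Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandpass signals can be sampled far below their Nyquist rate, and modulo folding lets a converter accept inputs far above its range. The unlimited bandpass sampling theorem of Shtendel, Florescu and Bhandari combines the two under a sufficient condition on the sampling rate $\Omega_S$. We give necessary and sufficient conditions, and show that the signs of the folded samples can be discarded. We consider real, bounded signals with a known closed passband, a known folding threshold, and uniform samples on the whole line.

Our main theorem states that the *magnitudes* of the modulo samples determine every such signal up to a global sign if and only if the passband contains no integer multiple of $\Omega_S/8$, $\Omega_S/10$ or $\Omega_S/12$. Uniqueness survives arbitrary corruption of a small positive fraction of the samples. This fraction depends on the position of the band but not on the amplitude. When signs are kept, the exact condition is that the passband contains no multiple of $\Omega_S/4$ or $\Omega_S/6$. For high carriers, the required rate drops from $4\pi e\approx34.2$ times the passband width to just above 12 times without signs, and 6 times with signs. We give an explicit decoder for signed samples, but no efficient decoder for magnitudes.

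**Index Terms.** Analog-to-digital conversion, bandpass sampling, modulo, roots of unity, sign retrieval.

## I. Introduction

An analog-to-digital converter clips when its input exceeds its range. The **Unlimited Sensing Framework** (USF) of Bhandari, Krahmer and Raskar [2] avoids this loss in two stages.

- **Encoding.** The input is reduced modulo $2\lambda$ before sampling.
- **Decoding.** Redundancy in the samples is used to restore the missing multiples of $2\lambda$.

Shtendel, Florescu and Bhandari [1] applied the USF to signals with passband $[\Omega_L,\Omega_U]$. Write $\Omega_S=2\pi/T_S$ for the sampling rate and

$$J=[\Omega_L/\Omega_S,\ \Omega_U/\Omega_S]$$

for the normalized passband. Their Theorem 1 gives recovery up to a multiple of $2\lambda$ when, for some integer $n$,

$$J\subset\Big[n,\ n+\frac1{4\pi e}\Big]\qquad\text{or}\qquad J\subset\Big[n-\frac1{4\pi e},\ n\Big].\tag{1}$$

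**Related Work on Unlimited Sampling.** Finite-energy bandlimited signals are determined by modulo samples at every rate above Nyquist [3], [4]. Stability in that class is studied in [5], and other nonlinearities in [6]. These results use the decay of the signal, which provides unfolded samples.

Shtendel and Bhandari [7] relaxed the restriction on band position in (1), assuming that the record starts with a block of unfolded samples. Yan *et al.* [8] lowered the oversampling factor for difference-based recovery from $2\pi e$ to $\pi$. Zhang *et al.* [9] characterized identifiability for periodic bandlimited signals. All of these works use signed samples.

**Motivation for Unsigned Folding.** A converter may fold by reflection, with a triangular characteristic, or through a cosine, as in an interferometer. It then loses both the fold count and the sign of each folded sample. Without folding, real bandlimited signals are determined up to sign by unsigned samples above twice the Nyquist rate [10]. With folding, unknown signs prevent the filtering step on which [1] relies. This leads to three questions.

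- Q1) Exactly which rates allow recovery of bounded bandpass signals when no sample is known to be unfolded?
- Q2) Which of these rates remain valid when all signs are lost?
- Q3) Can a fixed fraction of the samples be wrong, whatever the amplitude?

**Contributions.** The answers involve the sets

$$\mathcal R_0=\tfrac12\mathbb Z,\qquad \mathcal R_1=\tfrac14\mathbb Z\cup\tfrac16\mathbb Z,\qquad \mathcal R_2=\tfrac18\mathbb Z\cup\tfrac1{10}\mathbb Z\cup\tfrac1{12}\mathbb Z.$$

They consist of the $\xi$ for which $e^{2\pi i\xi}$ is a root of unity of degree at most 1, 2 and 4, respectively.

1. Signed samples determine all bounded bandpass signals exactly when $J$ avoids $\mathcal R_1$ (Theorem 1). This is an elementary refinement of the filtering method of [2].
2. Unsigned samples determine them up to sign exactly when $J$ avoids $\mathcal R_2$ (Theorem 2). This is our main result, and it includes an amplitude-independent tolerance to outliers.
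3. The same condition characterizes local approximation from finite, noisy, unsigned records under an amplitude bound, even for finite-energy signals (Corollary 2).

| Result | Data | Condition on $J$ | Limiting $\Omega_S/(\Omega_U-\Omega_L)$ |
|---|---|---|---|
| [1, Thm. 1] | signed | (1), sufficient | $4\pi e$ |
| [7, Eq. (12)] | signed, with an unfolded initial block | alias-free and of length at most $1/(4\pi e)$, sufficient | $4\pi e$ |
| Theorem 1 | signed | avoids $\mathcal R_1$, exact | $6$ |
| Theorem 2 | unsigned, with sparse outliers | avoids $\mathcal R_2$, exact | $12$ |

Two ideas in the proof come from elsewhere. Counting roots of unity by comparing a polynomial with a Galois conjugate is the method of Beukers and Smyth [11]. Szegő's theorem, and its version for stationary processes [12], says that finitely many values together with a spectral gap force periodicity. We prove a variant in which only a fraction of the values are constrained.

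## II. Signal Folding Architectures

Fix $0<\Omega_L<\Omega_U$. Let $\mathcal B$ be the space of real, bounded, continuous functions whose distributional Fourier transform is supported in $\pm[\Omega_L,\Omega_U]$. For $g\in\mathcal B$, write $\gamma[k]=g(kT_S)$, $k\in\mathbb Z$. The spectrum of $\gamma$ lies in $\pm J$ modulo 1. Further notation is collected in the Appendix.

### A. Ideal Modulo Folding

**Acquisition.** The data are $y[k]=\mathscr M_\lambda(\gamma[k])$, where $\mathscr M_\lambda(x)$ is the element of $[-\lambda,\lambda)$ congruent to $x$ modulo $2\lambda$.

**Reconstruction Strategy.** If a finite filter $\psi$ has integer taps and $\|\psi*\gamma\|_\infty<\lambda$, then

$$\mathscr M_\lambda(\psi*y)=\psi*\gamma.\tag{2}$$

In [1], [2], $\psi$ is a high-order difference. We adapt it to the position of the band.

### B. Unsigned Modulo Folding

**Acquisition.** The data are $|y[k]|=\operatorname{dist}(\gamma[k],2\lambda\mathbb Z)$. Observing $\cos(\pi\gamma[k]/\lambda)$ is equivalent.

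**Reconstruction Strategy.** As is usual in sign retrieval, we compare two candidates through their difference and sum,

$$u_1=\frac{\gamma_1-\gamma_2}{2\lambda},\qquad u_2=\frac{\gamma_1+\gamma_2}{2\lambda}.$$

Then

$$|y_1[k]|=|y_2[k]|\iff u_1[k]\in\mathbb Z\ \text{ or }\ u_2[k]\in\mathbb Z.\tag{3}$$

The alternative that holds may change arbitrarily with $k$. We must decide when the integer samples of two bandpass sequences can cover $\mathbb Z$.

## III. Towards Exact Conditions for Modulo Undersampling

We use the classical bandpass sampling theorem [13] in the following form.

**Lemma 1.** *If $J\cap\mathcal R_0=\emptyset$, then every $g\in\mathcal B$ satisfies $g(t)=\sum_k\gamma[k]\phi(t-kT_S)$. Here $\widehat\phi$ is any smooth, compactly supported function that equals $T_S$ near $\pm[\Omega_L,\Omega_U]$ and vanishes near the translates of this set by nonzero multiples of $\Omega_S$.*

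### A. Undersampling with the Ideal Modulo Architecture

**Theorem 1.** *The samples $y$ determine every $g\in\mathcal B$ if and only if $J\cap\mathcal R_1=\emptyset$. In that case, Algorithm 1 recovers $g$ given any bound $\beta\ge\|g\|_\infty$.*

*Proof.* The number $2\cos2\pi\xi$ is an integer exactly when $\xi\in\mathcal R_1$. If $\xi_0\in J\cap\mathcal R_1$, then $4\lambda\cos(\xi_0\Omega_St)$ therefore has the same modulo samples as zero.

Otherwise, there is an integer $m_0$ such that $H(\xi)=2\cos2\pi\xi-m_0$ lies in $(0,1)$ on $J$. This is the frequency response of the centered filter $\psi=(1,-m_0,1)$. Choose a smooth, even, 1-periodic function $\chi$ that equals 1 near $\pm J$ and on whose support $0<H\le\varrho<1$.

Let $\kappa_N$ be the sequence of Fourier coefficients of $\chi H^N$. Then $\psi^{*N}*\gamma=\kappa_N*\gamma$. By Cauchy–Schwarz and Parseval,

$$\|\kappa_N\|_1\le\|\chi H^N\|_\infty+\|(\chi H^N)'\|_\infty=O(N\varrho^N).$$

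Once $\beta\|\kappa_N\|_1<\lambda$, equation (2) gives $\psi^{*N}*\gamma$. The smooth multiplier $\chi/H^N$ restores $\gamma$, and Lemma 1 restores $g$. ∎

> **Algorithm 1: Bandpass Recovery from Signed Samples**
>
> **Input:** $y,\lambda,\beta,\Omega_L,\Omega_U,T_S$. **Result:** $g$.
>
> 1. Choose $\psi$ and $\chi$ as above, and $N$ with $\beta\|\kappa_N\|_1<\lambda$.
> 2. Compute $\mathscr M_\lambda(\psi^{*N}*y)$.
> 3. Apply the multiplier $\chi/H^N$.
> 4. Interpolate using Lemma 1.

### B. Undersampling with the Unsigned Modulo Architecture

Put $\delta=\operatorname{dist}(J,\mathcal R_2\setminus\mathcal R_0)$.

**Theorem 2 (Unsigned Unlimited Bandpass Sampling).**

*(a) Suppose $J\cap\mathcal R_2=\emptyset$. If $g_1,g_2\in\mathcal B$ satisfy $|y_1[k]|=|y_2[k]|$ outside a set of upper density at most $6\delta^2$, then $g_1=g_2$ or $g_1=-g_2$.*

*(b) Suppose $J\cap\mathcal R_2\ne\emptyset$. Then there are $g_1,g_2\in\mathcal B$, bounded by $4\lambda$, such that $g_1\ne\pm g_2$ and $|y_1[k]|=|y_2[k]|$ for all $k$.*

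Part (a) rests on the next statement, proved in Section III-C.

**Proposition 1.** *Let $I$ be one of the intervals*

$$[0,\tfrac1{12}),\quad(\tfrac1{12},\tfrac1{10}),\quad(\tfrac1{10},\tfrac18),\quad(\tfrac18,\tfrac16),\quad(\tfrac16,\tfrac15),\quad(\tfrac15,\tfrac14),$$

*and put $\tilde I=I\cup(-I)\subset\mathbb T$. Let $E\subset\tilde I$ be nonempty and compact, at distance at least $\delta>0$ from $\mathbb T\setminus\tilde I$. Let $u_1,u_2\in\ell^\infty(E)$ be real. If*

$$X=\{k:u_1[k]\notin\mathbb Z\text{ and }u_2[k]\notin\mathbb Z\}$$

*has upper density at most $6\delta^2$, then $u_1$ or $u_2$ is constant.*

*Proof of Theorem 2.* (a) Take $u_1,u_2$ as in (3). Multiplication by $(-1)^k$ preserves integrality and shifts spectra by $1/2$. Both $\mathcal R_0$ and $\mathcal R_2$ are invariant under this shift and under reflection. The endpoints of the six intervals are exactly the points of $\mathcal R_2\cap[0,1/4]$.

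After this multiplication, if needed, Proposition 1 therefore applies with $E=\pm J$ or $E=\pm J+1/2$. One of $u_1,u_2$ is constant, and it is zero because $0\notin E$. Lemma 1 gives $g_1=\pm g_2$.

(b) Take $\xi_0\in J\cap\mathcal R_2$, and put $\omega_0=\xi_0\Omega_S$ and $\varphi=2\pi\xi_0$. If $\xi_0\in\frac18\mathbb Z\cup\frac1{12}\mathbb Z$, let

$$U_1(t)=2\cos\omega_0t,\qquad U_2(t)=U_1(t-T_S).$$

Since $2\xi_0\in\mathcal R_1$, the value $U_1(kT_S)$ is an integer for even $k$, and $U_2(kT_S)$ is an integer for odd $k$.

Otherwise $\xi_0\in\frac1{10}\mathbb Z\setminus\frac12\mathbb Z$. Then $5\varphi\in\pi\mathbb Z$, and both $|\sin\varphi|$ and $|\sin2\varphi|$ exceed $1/2$. Let

$$U_1(t)=\frac{\sin\omega_0t}{\sin\varphi},\qquad U_2(t)=\frac{\sin\omega_0t}{\sin2\varphi}.$$

Now $U_1(kT_S)$ is an integer for $k\equiv0,\pm1\pmod5$, and $U_2(kT_S)$ is an integer for $k\equiv\pm2\pmod 5$.

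In both cases $U_1,U_2$ are nonzero and bounded by 2. By (3), $g_1=\lambda(U_2+U_1)$ and $g_2=\lambda(U_2-U_1)$ have the required properties. ∎

Remarks on Theorem 2:

- Under (a), a record with arbitrary errors on an unknown set of upper density at most $3\delta^2$ still determines $\pm g$. Indeed, two explanations of that record agree outside the union of their error sets.
- The sufficiency proofs use only that $\gamma-y$ lies in a known lattice. They also cover the modulo-hysteresis converter of [1] with zero transient time, after replacing $\lambda$ by $\lambda-h/2$.

**Demodulation to Baseband.** Condition (1) allows a band edge to alias to zero. The next corollary includes this case, so that every rate in (1) is covered.

**Corollary 1.** *Suppose $J\subset(n-\frac1{12},n+\frac1{12})$ for an integer $n$, where $\Omega_L=0$ is now allowed. If $|y_1|=|y_2|$ outside a set of upper density at most $6\delta^2$, then $\gamma_1=\pm\gamma_2+2\lambda c$ for one sign and one integer $c$. If $y_1=y_2$ outside that set, the sign can be taken positive.*

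*Proof.* By Proposition 1 for the first interval, one of $u_1,u_2$ is constant. If this constant is an integer, we are done. If not, the other sequence is integer-valued outside $X$. Applying the proposition to two copies of that sequence shows that it is constant, and hence an integer. For signed data, apply the proposition to $(u_1,u_1)$. ∎

The conclusion concerns samples because a tone $\sin(n\Omega_St)$ in the band vanishes at every sampling time. For $\Omega_L=0$, Corollary 1 and the example with $\xi_0=1/12$ give a sharp lowpass statement. Unsigned modulo samples determine all bounded bandlimited signals, up to sign and a constant in $2\lambda\mathbb Z$, exactly when the rate exceeds six times the Nyquist rate.

**Corollary 2 (Finite Noisy Records).** *Suppose $J\cap\mathcal R_2=\emptyset$. For all $\beta,\tau,\varepsilon>0$ there are $n\in\mathbb N$ and $\eta>0$ such that any $g_1,g_2\in\mathcal B$ bounded by $\beta$ satisfy*

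$$\max_{|k|\le n}\big||y_1[k]|-|y_2[k]|\big|\le\eta\ \Longrightarrow\ \min_\pm\sup_{|t|\le\tau}|g_1(t)\pm g_2(t)|\le\varepsilon.$$

*If $J$ meets $\mathcal R_2$, this assertion fails for $\beta=4\lambda$, even among finite-energy signals.*

*Proof.* If the first assertion fails, choose a counterexample for each $n$, with $\eta=1/n$. By Bernstein's inequality and Arzelà–Ascoli, a subsequence converges locally uniformly to a pair in $\mathcal B$. The map $|\mathscr M_\lambda|$ is continuous, so the limits have the same unsigned samples. They are not equal up to sign, contradicting Theorem 2(a).

For the converse, take the two tones from Theorem 2(b). Move their common frequency slightly into the interior of the passband, and multiply them by $\sin(at)/(at)$ with $a$ small enough. This gives finite-energy signals in $\mathcal B$, bounded by $4\lambda$, that approximate the tones arbitrarily well on any bounded interval. ∎

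### C. Counting Integer Samples

We now prove Proposition 1. Write $A(w)=\{k:w[k]\in\mathbb Z\}$. We first bound the density of $A(w)$ for periodic sequences, then for stationary processes, and finally return to the given pair.

The argument uses the following constants.

| Row | $I$ | $q$ | $qI$ | $\nu$ | $p$ | $pI$ | $\theta$ | $m$ |
|---|---|---|---|---|---|---|---|---|
| 1 | $[0,\frac1{12})$ | 1 | $[0,\frac1{12})$ | $\frac16$ | 3 | $[0,\frac14)$ | $\frac12$ | 3 |
| 2 | $(\frac1{12},\frac1{10})$ | 5 | $(\frac5{12},\frac12)$ | $\frac16$ | 3 | $(\frac14,\frac3{10})$ | $\frac12$ | 9 |
| 3 | $(\frac1{10},\frac18)$ | 4 | $(\frac25,\frac12)$ | $\frac15$ | 3 | $(\frac3{10},\frac38)$ | $\frac25$ | 9 |
| 4 | $(\frac18,\frac16)$ | 3 | $(\frac38,\frac12)$ | $\frac14$ | 3 | $(\frac38,\frac12)$ | $\frac14$ | none |
| 5 | $(\frac16,\frac15)$ | 3 | $(\frac12,\frac35)$ | $\frac15$ | 5 | $(\frac56,1)$ | $\frac13$ | 5 |
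| 6 | $(\frac15,\frac14)$ | 2 | $(\frac25,\frac12)$ | $\frac15$ | 5 | $(1,\frac54)$ | $\frac12$ | 5 |

With $\langle x\rangle=\operatorname{dist}(x,\mathbb Z)$, the table gives three properties.

- **(T1)** Multiplication by $q$ maps $\tilde I$ injectively into an open arc of length $\nu\le1/4$, centered at $0$ or $1/2$.
- **(T2)** Multiplication by $p$ maps $\tilde I$ injectively into an open arc of length $\theta\le1/2$. Moreover, $\frac1p+(1-\frac1p)\theta\le1-2\nu$.
- **(T3)** Outside row 4, $m$ is a power of $p$, and $\langle m\xi\rangle<1/4$ on $I$. On $I\setminus\{0\}$, we have $\langle m\xi\rangle>\xi$ in rows 1 and 2, and $\langle m\xi\rangle<\xi$ in rows 3, 5 and 6.

The open $\delta$-neighborhood of $E$ lies in $\tilde I$. Hence $\delta\le1/12$, and we obtain a margin:

- **(T4)** If a positive integer maps $\tilde I$ into an open arc of length $\ell<1$, it maps $E$ into the concentric closed arc of length $\ell-2\delta$.

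Put $L=\nu-2\delta$. Let $\mathsf B_\ell$ denote the entire functions of exponential type at most $\pi\ell$ that are bounded on $\mathbb R$. The next lemma collects standard facts.

**Lemma 2.**

*(i) If $w\in\ell^\infty(E)$, then $w[n\cdot+c]\in\ell^\infty(nE)$. If multiplication by $n$ is injective on $E$ and $w\ne0$, this subsequence is nonzero for every $c$.*

*(ii) The zeros of a nonzero periodic sequence with spectrum in a closed arc of length $\ell$ have density at most $\ell$.*

*(iii) Let a real bounded sequence $f$ have spectrum in a closed arc of length $\ell<1$ centered at $0$ or $1/2$. Then $f[k]=F(k)$ or $f[k]=(-1)^kF(k)$, respectively, for a real $F\in\mathsf B_\ell$ with $\|F\|_\infty\le C_\ell\|f\|_\infty$.*

*(iv) For nonzero $F\in\mathsf B_\ell$, real $x$ and $R>0$,*

$$\log|F(x)|\le\log\|F\|_\infty+2\ell R-\sum_{|t-x|<R}\log\frac R{|t-x|},\tag{4}$$

*where $t$ runs over the real zeros with multiplicity. These zeros have lower density at most $\ell$.*

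*Proof.* (i) The first claim is the aliasing formula. If $w$ vanishes on $c+n\mathbb Z$, then $\sum_{j=0}^{n-1}\mathbf e(j(k-c)/n)w[k]=0$ for all $k$. The summands have spectra in the disjoint compact sets $E+j/n$, so each vanishes.

(ii) For period $N$, the sequence is a power of $\mathbf e(k/N)$ times a nonzero polynomial in $\mathbf e(k/N)$ of degree at most $\ell N$.

(iii) Remove the factor $(-1)^k$ if needed. Then interpolate with a real Schwartz kernel whose transform equals 1 near $[-\ell/2,\ell/2]$ and is supported in $(-1/2,1/2)$.

(iv) Insert the bound $|F(z)|\le\|F\|_\infty e^{\pi\ell|\operatorname{Im}z|}$ [14] into Jensen's formula. For the last claim, fix $x$ with $F(x)\ne0$. Lower density greater than $\ell$ would make the sum at least $2\ell'R-O(1)$ for some $\ell'>\ell$, contradicting (4) for large $R$. ∎

**Periodic Sequences.** Galois conjugation fixes integer values and moves frequencies. Integer samples therefore become zeros of a second sequence.

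**Lemma 3.** *Let $w\in\ell^\infty(E)$ be real, periodic and nonconstant. Then $A(w)$ has density at most $1-2\nu$. In all but at most one residue class modulo $p$, its relative density is at most $\frac12-2\delta$.*

*Proof.* Let $N$ be the least period, and write

$$w[k]=\sum_{\xi\in\Sigma}a_\xi\,\mathbf e(\xi k),\qquad a_\xi\ne0,\qquad\Sigma=-\Sigma\subset E\cap\tfrac1N\mathbb Z.$$

For $j$ coprime to $N$, extend the cyclotomic automorphism $\mathbf e(1/N)\mapsto\mathbf e(j/N)$ to a field automorphism $\sigma$ of $\mathbb C$. Define the *$j$-conjugate*

$$w^{(j)}[k]=\sigma(w[k])=\sum_{\xi\in\Sigma}\sigma(a_\xi)\,\mathbf e(j\xi k).$$

Its spectrum is exactly $j\Sigma$, and $w-w^{(j)}$ vanishes on $A(w)$. This construction applies to any periodic sequence.

Let $r$ be a prime dividing $N$, with $4\mid N$ if $r=2$. We can choose $t\in\{1,\dots,r-1\}$ so that $j=1+tN/r$ is coprime to $N$. Indeed, every $t$ works if $r^2\mid N$. Otherwise $r$ is odd and only one $t$ fails. On the class $k\equiv c\pmod r$, the sequence $w-w^{(j)}$ agrees with

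$$D_c[k]=\sum_{\xi\in\Sigma}\big(a_\xi-\sigma(a_\xi)\,\mathbf e(tcN\xi/r)\big)\,\mathbf e(\xi k),\qquad D_c\in\ell^\infty(E).\tag{5}$$

At most one of $D_0,\dots,D_{r-1}$ is the zero sequence. If two were, comparison of coefficients would give $r\mid N\xi$ for all $\xi\in\Sigma$, and $N/r$ would be a period.

*Case 1: $p\mid N$.* Use (5) with $r=p$. By (T2), (T4) and Lemma 2(i)–(ii), the relative density of $A(w)$ is at most $\theta-2\delta$ in every class with $D_c\ne0$. Both claims now follow from (T2).

In the remaining cases $p\nmid N$, so $A(w)$ has the same relative density in every class modulo $p$. Since $\frac12\le1-2\nu$, it suffices to bound its density by $\frac12-2\delta$.

*Case 2: $p\nmid N$, outside row 4.* Let $\xi$ be the largest element of $\Sigma\cap I$ in rows 1 and 2, and the smallest in rows 3, 5 and 6. It is nonzero, and (T3) gives $m\xi\notin\Sigma$. Thus $w-w^{(m)}\ne0$. Its spectrum lies in $E\cup mE$, which is contained in a closed arc of length $\frac12-2\delta$ by (T3) and (T4). Apply Lemma 2(ii).

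*Case 3: row 4, with $3\nmid N$.* The sets

$$2\tilde I=\pm(\tfrac14,\tfrac13),\qquad4\tilde I=\pm(\tfrac13,\tfrac12),\qquad6\tilde I=\pm(0,\tfrac14)$$

are pairwise disjoint in $\mathbb T$. By Lemma 2(i), both sequences $f_c=w[2\cdot+c]$, $c=0,1$, are nonzero and have spectrum in $2E$.

If $4\nmid N$, each $f_c$ has odd period. Its 2-conjugate has spectrum in $4E$, and so differs from it. Since $2\tilde I\cup4\tilde I\subset(\frac14,\frac34)$, Lemma 2(ii) and (T4) bound the density of $A(f_c)$ by $\frac12-2\delta$.

If $4\mid N$, compare $f_c$ with its 3-conjugate, whose spectrum lies in $6E$. Since $2\tilde I\cup6\tilde I\subset(-\frac13,\frac13)$, the relative density of $A(w)$ is at most $\frac23-2\delta$ in each parity class.

Next use (5) with $r=2$, and choose $c$ with $D_c\ne0$. Multiplication by 4 maps $\tilde I$ injectively into $(\frac13,\frac23)$. The zeros of $D_c$ thus have relative density at most $\frac13-2\delta$ in every class modulo 4. The same bound holds for $A(w)$ in the parity class $c$. Averaging the two parity bounds gives $\frac12-2\delta$. ∎

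**Stationary Processes.** For $M>0$, let $K$ be the set of real $w\in\ell^\infty(E)$ with $\|w\|_\infty\le M$. It is shift-invariant and compact under pointwise convergence. We use Birkhoff's theorem, Poincaré recurrence and ergodic decomposition in their standard forms [15].

**Lemma 4.** *Let $\mu$ be an ergodic shift-invariant probability measure on $K$. If $\mu\{w[0]\in\mathbb Z\}>2L$, then $\mu$-almost every $w$ is periodic.*

*Proof.* The map $w\mapsto f=w[q\,\cdot]$ sends $\mu$ to a shift-invariant measure. By (T1) and (T4), this measure lives on sequences with spectrum in a fixed closed arc of length $L$, centered at $0$ or $1/2$. A positive proportion of its ergodic components $\mu'$ satisfy

$$d:=\mu'\{f[0]\in\mathbb Z\}>2L.$$

We show that each such component is carried by a periodic orbit. This suffices: if $f$ has period $N$, then $w[\cdot+qN]-w$ vanishes on $q\mathbb Z$, and hence everywhere by Lemma 2(i). So $w$ is periodic with positive probability, and almost surely by ergodicity.

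Fix $\mu'$ and put $\eta=(d-2L)/3$. Choose $\varepsilon\in(0,1)$ so that

$$d_\varepsilon:=\mu'\{\langle f[0]\rangle\le\varepsilon\}\le d+\eta.$$

Write $A_\varepsilon(f)=\{k:\langle f[k]\rangle\le\varepsilon\}$. For $B\subset\mathbb Z$, set

$$\Lambda_n(B)=\frac1n\sum_{k\in B,\ 0<k<n}\log\frac n{n-k}.$$

If $B$ has density $b$ in $\mathbb N$, then $\Lambda_n(B)\to b$. This holds because $\log\frac1{1-t}$ has integral 1 on $[0,1]$, while the terms with $k>(1-\tau)n$ contribute at most $\int_0^\tau\log(1/t)\,dt$.

By the theorems of Birkhoff and Egorov, there are a set $G$ with $\mu'(G)>0$ and an integer $n_0$ such that, for every $f\in G$:

- $A(f)$ and $A_\varepsilon(f)$ have densities $d$ and $d_\varepsilon$ in $\mathbb N$;
- their averages $\Lambda_n$ are within $\eta/3$ of these densities for all $n\ge n_0$.

Enlarge $n_0$ so that $2C_LMe^{-\eta n_0}\le\varepsilon$.

Suppose $f,f'\in G$ satisfy $|f-f'|\le\varepsilon$ on $[0,n)$, where $n\ge n_0$. Let $Z$ be the zero set of $f-f'$. On $[0,n)$ we have $A(f)\cup A(f')\subset A_\varepsilon(f)$ and $A(f)\cap A(f')\subset Z$. Therefore, on this interval,

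$$\mathbf 1_Z\ge\mathbf 1_{A(f)}+\mathbf 1_{A(f')}-\mathbf 1_{A_\varepsilon(f)}.\tag{6}$$

It follows that $\Lambda_n(Z)\ge d-2\eta=2L+\eta$. Apply (4), with $x=R=n$, to the interpolant of $f-f'$ from Lemma 2(iii). This gives

$$|f[n]-f'[n]|\le2C_LMe^{-\eta n}\le\varepsilon.$$

By induction, closeness on $[0,n_0)$ extends to all of $\mathbb N$. Then (6) shows that $Z$ has lower density at least $d-\eta>2L$ in $\mathbb N$, and hence greater than $L$ in $\mathbb Z$. Lemma 2(iv) forces $f=f'$.

Distinct elements of $G$ are thus $\varepsilon$-separated on $[0,n_0)$. They are uniformly bounded, so $G$ is finite and $\mu'$ has an atom. Invariance makes the orbit of this atom finite, and ergodicity gives that orbit full measure. ∎

**From Processes to Individual Sequences.** Translates of a nonconstant sequence can converge to a constant, so Lemmas 3 and 4 do not yet finish the proof. We show that such limits would require too many zeros.

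*Proof of Proposition 1.* Suppose both $u_1$ and $u_2$ are nonconstant, and choose $M$ so that they belong to $K$. Let $Y$ be the set of triples $(w_1,w_2,s)\in K\times K\times\{0,1,2\}^{\mathbb Z}$ satisfying

$$s[k]=i\ \Longrightarrow\ w_i[k]\in\mathbb Z\qquad(i=1,2).$$

This set is compact and shift-invariant. Choose labels $s_*$ so that $z_*=(u_1,u_2,s_*)\in Y$ and $s_*[k]=0$ exactly on $X$.

Define disjoint open sets $O_1,O_2\subset Y$ as follows.

- In rows 2–6, $O_i$ is the event that $s[0]=i$ and $|w_i[0]|<1$.
- In row 1, $O_i$ is the event that $s[0]=i$, a least $j\ge1$ with $s[j]=i$ exists, and $|w_i[j]-w_i[0]|<1$.

By integrality, these events imply $w_i[0]=0$ and $w_i[j]=w_i[0]$, respectively. Put $O=O_1\cup O_2$.

*Step 1: A bound for invariant measures.* We claim that every invariant probability measure $\mu$ on $Y$ satisfies

$$\mu(O)\ge2\nu-\frac5{8\delta}\,x,\qquad x:=\mu\{s[0]=0\}.\tag{7}$$

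Both sides are affine in $\mu$, so by ergodic decomposition we may assume that $\mu$ is ergodic. Put $d_i=\mu\{w_i[0]\in\mathbb Z\}$. For each $i$, exactly one of the following holds almost surely.

- $w_i$ is constant. Then $\mu(O_i)=\mu\{s[0]=i\}$. In rows 2–6 this holds because the constant is zero. In row 1 it follows from Poincaré recurrence.
- $w_i$ is periodic and nonconstant. Then $d_i\le1-2\nu$, by Lemma 3 and Birkhoff's theorem.
- $w_i$ is not periodic. Then $d_i\le2\nu-4\delta\le1-2\nu$, by Lemma 4.

If both sequences are constant, then $\mu(O)=1-x$. If only one is, say $w_1$, then $\mu(O)\ge1-x-d_2\ge2\nu-x$. Either bound implies (7).

Suppose neither is constant. If at least one is not periodic, then $x\ge1-d_1-d_2\ge4\delta$.

If both are periodic, each has at most one exceptional class in Lemma 3. Since $p\ge3$, some class is exceptional for neither. Within that class, a proportion at least $4\delta$ of the indices lies outside $A(w_1)\cup A(w_2)$ and must carry the label 0. Birkhoff's theorem gives $x\ge4\delta/p\ge4\delta/5$.

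In both of these situations, the right side of (7) is at most $2\nu-\frac12\le0$. This proves the claim.

*Step 2: Visits of the given orbit.* Let $V$ be the set of $k$ for which the $k$-th shift of $z_*$ lies in $O$. Choose intervals $[-n,n]$ along which the lower density of $V$ is attained. Passing to a subsequence, the empirical measures of the orbit on these intervals converge weakly to an invariant measure $\mu$.

The event $\{s[0]=0\}$ is both open and closed, so $x\le6\delta^2$. Since $O$ is open, (7) gives

$$\underline d(V)\ge\mu(O)\ge2\nu-\tfrac{15}4\delta>2L.\tag{8}$$

*Step 3: Each visit produces a zero.* We construct nonzero functions $\Pi_1,\Pi_2\in\mathsf B_L$.

In rows 2–6, let $F_{i,c}\in\mathsf B_L$ be the interpolant of $u_i[q\cdot+c]$ from Lemma 2(iii). It is nonzero by (T1) and Lemma 2(i). Then

$$\Pi_i(t)=\prod_{c=0}^{q-1}F_{i,c}\Big(\frac{t-c}q\Big)$$

belongs to $\mathsf B_L$ and vanishes at every time of a visit to $O_i$.

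In row 1, let $F_i$ be the real interpolant of $u_i$ and put $\Pi_i=F_i'$. This derivative is nonzero because $u_i$ is nonconstant. It belongs to $\mathsf B_L$ by Bernstein's inequality. By Rolle's theorem, a visit to $O_i$ at time $k$ gives a zero of $\Pi_i$ between $k$ and the next index labeled $i$. These open intervals are disjoint. Of those starting in $[-n,n]$, at most one extends beyond $n$.

In every row, the real zeros of $\Pi_1\Pi_2$, counted with multiplicity, therefore have lower density at least $\underline d(V)$. But $\Pi_1\Pi_2$ is a nonzero member of $\mathsf B_{2L}$. Thus (8) contradicts Lemma 2(iv). ∎

## IV. Examples

**Lowest Sampling Rates.** The longest gaps in $\mathcal R_1$ and $\mathcal R_2$ have lengths $c=1/6$ and $c=1/12$. Hence $\Omega_S>(\Omega_U-\Omega_L)/c$ is necessary.

This bound is approached as $\Omega_L/(\Omega_U-\Omega_L)\to\infty$. Take the largest integer $n$ with $n(\Omega_U-\Omega_L)/(2\Omega_L)<c$, and place the left end of $J$ just above $n/2$. Then $J$ fits inside a gap, and its length tends to $c$.

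For the band $[50\pi,51\pi]$ considered in [1], the supremum of the admissible periods is as follows.

| Guarantee | Supremum of $T_S$ |
|---|---|
| Condition (1), signed | $(1+\frac1{4\pi e})/25.5\approx0.0404$ |
| Theorem 2, unsigned | $49/306\approx0.1601$ |
| Theorem 1, signed | $49/153\approx0.3203$ |

**Outliers.** Under (1), we have $\delta\ge\frac1{12}-\frac1{4\pi e}>0.054$. At every such rate, all signs may be discarded and $0.87\%$ of the magnitudes corrupted. By Corollary 1, the samples remain determined up to sign and a constant in $2\lambda\mathbb Z$, whatever the amplitude.

**A Five-Fold Ambiguity.** Take $\lambda=1$, $\xi_0=1/5$ and $\Phi=(1+\sqrt5)/2$. The tones in Theorem 2(b) have the periodic samples

$$\gamma_1=(0,\Phi+1,\Phi,-\Phi,-\Phi-1),\qquad\gamma_2=(0,\Phi-1,2-\Phi,\Phi-2,1-\Phi).$$

Their signed modulo samples differ. Both have the unsigned samples $(0,\Phi-1,2-\Phi,2-\Phi,\Phi-1)$.

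## V. Conclusions and Future Work

For bounded real bandpass signals, each loss of information excludes a specific set of normalized frequencies. Sampling excludes $\mathcal R_0$, modulo folding excludes $\mathcal R_1$, and folding without signs excludes $\mathcal R_2$. There are no other obstructions, and the conditions do not depend on the dynamic range.

*Future Work.* Three questions remain open.

- The proof of Theorem 2 gives no efficient decoder. Is there one at every admissible rate?
- Corollary 2 is proved by compactness. How do the record length and noise level depend on $\beta/\lambda$?
- The outlier fraction $3\delta^2$ is only a sufficient bound. What is the largest tolerable fraction?

## Appendix

**Notation.** We write $\mathbb T=\mathbb R/\mathbb Z$, $\mathbf e(x)=e^{2\pi ix}$ and $\pm J=J\cup(-J)$. The spectrum of a bounded sequence $w$ is the support of the distribution $\sum_kw[k]\mathbf e(-k\xi)$ on $\mathbb T$. The space $\ell^\infty(E)$ consists of the bounded complex sequences with spectrum in $E$. For entire functions, $\|\cdot\|_\infty$ is the supremum on $\mathbb R$.

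The upper density of a set $X$ is the upper limit of $\#(X\cap[-n,n])/(2n)$, and the lower density $\underline d(X)$ is the lower limit. Density in $\mathbb N$ uses $\#(X\cap[1,n])/n$. The relative density of $X$ in $c+p\mathbb Z$ is the density of $\{k:pk+c\in X\}$.
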